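# Forecasting rare exceedances without a model for the predictors: the sharp cost of thresholding under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional forecasts of rare exceedances often beat classifiers trained on thresholded outcomes. The usual explanation assumes a correctly specified conditional distribution, so it cannot tell whether the gain comes from the data or from the assumption. We determine the gain when the predictors depend on the signal in an arbitrary way. The predictand is a signal of known law plus independent Gaussian noise of known variance, and the training cases are independent. Performance is the minimax regret in Peirce Skill Score against any class of warning rules of VC dimension $D\ge2$.

As the event probability $p$ tends to zero, binary labels require of order $D/p$ cases. For a Gaussian signal with noise-to-signal variance ratio $\cosh\tau-1$, continuous observations require $Dp^{-\tau/\sinh\tau+o(1)}$. We also obtain the transition profile and the exponent of the whole learning curve. For every log-concave signal whose log-density is eventually differentiable with slope tending to $-\infty$, the saving lies between $e^{(1/6+o(1))\lambda^2}$ and $e^{(1/2+o(1))\lambda^2}$. Here $\lambda$ is the noise, in standard deviations, in the most likely exceedance, and both constants are optimal. For gamma, lognormal and similar signals the saving is bounded. A sharp inequality transfers the Gaussian result to likelihood-trained mixture models that obey a variance floor and a moment bound.

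## 1 Introduction

Warnings of strong wind or heavy rain concern thresholds that are seldom crossed in the training record. A forecaster can reduce each past observation to a binary label and train a classifier, or keep the continuous observations and learn from all of them.

Baggio and Muzy (2026) compare these approaches in a Gaussian location model adapted from Lerch et al. (2017). They assume correct specification and many exceedances, and make some simplifying approximations. They find that the distributional approach reduces the squared error by a factor of order $p\ln(1/p)$, where $p$ is the event probability. They leave open what happens when the family is wrong, or when the predictors act on the variance, shape or occurrence probability. Behind this lies a basic question. In their model, a moderate observation is informative about a rare event because the assumed family ties the two together. Is it still informative when no such family is assumed?

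Earlier work does not settle this. The classical cost of dichotomization is computed within parametric families (Cohen, 1983; Suissa, 1991). For binary data, the guarantees depend on the expected number of exceedances, both for general classes (Aghbalou et al., 2023) and for Gaussian half-spaces (Mazumdar et al., 2026). Extreme value methods go beyond the record by assuming that the tail stabilizes (see Engelke et al., 2026). Huang et al. (2024) found a contrast between light and heavy tails when the tail of an independent sum is estimated from data, without predictors.

We keep one ingredient of the location model, the independent Gaussian noise, and assume nothing about how the predictors relate to the signal. For light-tailed signals, continuous observations then support near-optimal warnings from records that, with probability tending to one, contain no exceedance. We find how short such records can be, with matching upper and lower bounds. For the tails commonly used for rainfall, we prove that no such gain exists. To our knowledge, these record lengths are new.

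Several tools are borrowed. The closest in spirit is the work of Eckles et al. (2020) on regression discontinuities. They use known noise around an arbitrary latent variable to build weights that trade bias against variance. Training on corrected labels goes back at least to Natarajan et al. (2013). The duality between linear estimators and lower bounds is due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019). Spectral and Hermite expansions are standard in deconvolution (Carrasco and Florens, 2011; Kim, 2014). The cubic Fourier phase of Appendix D is the one that diagonalizes the Stark operator (Avron and Herbst, 1977).

Section 2 sets up the problem. Section 3 reduces it to a choice of training label and solves the Gaussian case. Section 4 treats wind-like and rainfall-like tails, and Section 5 concludes. All proofs are in the appendices.

## 2 Statement of the problem

### 2.1 Exceedances of a signal observed in noise

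Let $X$ denote the predictors, with values in any measurable space with measurable points. The predictand at the chosen lead time is

$$Y=\mu+\nu,\qquad \mu\sim G,\qquad \nu\sim\mathcal N(0,\sigma^2)\ \text{ independent of }(X,\mu).\tag{1}$$

The signal $\mu$ is never observed. Its law $G$ and the value $\sigma>0$ are known, except in Section 3.3. The conditional law of $X$ given $\mu$ is unknown and unrestricted. We write $\mathcal P$ for the resulting set of laws.

The location model is the special case in which $G$ is Gaussian and $\mu$ is a function of $X$. In general, the law of $Y$ given $X$ is a Gaussian mixture whose location, spread, skewness and number of modes may all vary with $X$.

For a threshold $Q$, put

$$I=\mathbf 1\{Y>Q\},\qquad p=\Pr(I=1),\qquad \ell(\mu)=\Pr(I=1\mid\mu)/p .$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\|U\|=(\mathbb EU^2)^{1/2}$. Subscripted norms refer to Lebesgue measure.

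### 2.2 Two classes of procedures

The record consists of $N$ independent cases. A procedure in class $\mathcal M_1$ sees the pairs $(X_i,I_i)$, and one in class $\mathcal M_2$ sees $(X_i,Y_i)$. We write $O$ for the observed response, $I$ or $Y$. No other restriction is placed on either class.

### 2.3 Verification of warnings

A warning rule is a set $A$ of predictor values. Its Peirce Skill Score is

$$\mathrm{PSS}(A)=\Pr(X\in A\mid I=1)-\Pr(X\in A\mid I=0).$$

Let $\mathcal A$ be a class of rules of Vapnik–Chervonenkis (VC) dimension $D\ge2$, such as those realized by a given network architecture. We take it countable to avoid measurability questions. It need not contain the optimal rule. The minimax regret and the required record length are

$$R_k(N)=\inf_{\widehat A\in\mathcal M_k}\ \sup_{P\in\mathcal P}\Big[\sup_{A\in\mathcal A}\mathrm{PSS}(A)-\mathbb E\,\mathrm{PSS}(\widehat A)\Big],\qquad N_k=\min\{N:R_k(N)\le\epsilon\}.$$

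Here $\widehat A$ may be randomized and may lie outside $\mathcal A$, and $\epsilon\in(0,1/2)$ is fixed. Clearly $0\le R_2\le R_1\le1$, and both regrets are nonincreasing in $N$.

Limits are taken as $Q\to\infty$ with $G$ and $\sigma$ fixed. They are uniform in $\mathcal A$, so $D$ may grow at any speed.

## 3 Theoretical analysis with unrestricted predictors

### 3.1 Reduction to a choice of label

For a real function $w$ of the observed response, consider the rule

$$\widehat A_w\in\arg\max_{A\in\mathcal A}\ \sum_{i=1}^N\mathbf 1_A(X_i)\,\big(w(O_i)-1\big).\tag{2}$$

The choice $w=I/p$ is class-weighted classification. In general $w$ may take both signs. Define

$$\omega_k(\delta)=\inf_w\Big\{\mathbb E\big|\mathbb E[w(O)\mid\mu]-\ell(\mu)\big|+\delta\,\|w(O)-1\|\Big\}.\tag{3}$$

This convex problem does not involve the predictors.

**Theorem 1.** *There is a universal constant $C$ such that, for $k=1,2$ and all $N$,*

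$$\tfrac1{64}\,\omega_k\big(\sqrt{D/N}\big)\le(1-p)R_k(N)\le C\,\omega_k\big(\sqrt{D/N}\big).$$

*The upper bound is achieved by rules of the form (2). The same holds for any known joint law of $(\mu,Y)$ with $0<p<1$, when $\mathcal P$ consists of all laws making $X$ and $Y$ independent given $\mu$.*

**Corollary 1.** *In model (1), if the support of $G$ is unbounded above, then $R_1(N)\asymp\min\{1,\sqrt{D/(Np)}\}$ and $N_1\asymp D/p$.*

### 3.2 Record length and learning curve for a Gaussian signal

Let $G=\mathcal N(0,s^2)$, $\eta=\sigma/s$ and $q=\bar\Phi^{-1}(p)$. Define $\tau>0$ and two exponents by

$$\cosh\tau=1+\eta^2,\qquad \theta_-=\frac{\tau}{\sinh\tau}<1<\theta_+=\frac\tau2\coth\frac\tau2 .$$

For $a\ge0$, put

$$\zeta(a)=\frac12\max_{0\le u\le\tau}\Big\{\frac{au}{\tau}-\Lambda(u)\Big\},\qquad \Lambda(u)=1-\frac{\tanh((\tau-u)/2)}{\tanh(\tau/2)} .$$

The function $\Lambda$ is strictly convex on $(-\infty,\tau]$, with $\tau\Lambda'(0)=\theta_-$ and $\tau\Lambda'(\tau)=\theta_+$. Hence $\zeta(a)=0$ for $a\le\theta_-$ and $\zeta(a)=(a-1)/2$ for $a\ge\theta_+$. In between, $\zeta(a)>\max\{0,(a-1)/2\}$.

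**Theorem 2.** *Assume (1) with $G=\mathcal N(0,s^2)$.*

*(a) Uniformly in $N\ge D$,*

$$\Big(1-\frac1D\Big)\Psi-o(1)\le R_2(N)\le\Psi+o(1),\qquad \Psi=\Phi\left(\frac{q-\sqrt{2\ln(N/D)/\theta_-}}{\eta}\right).$$

*In particular,*

$$N_2=D\,p^{-\tau/\sinh\tau+o(1)}.\tag{4}$$

*(b) If $N/D=p^{-a+o(1)}$ with $a>0$ fixed, then*

$$R_2(N)=p^{\zeta(a)+o(1)},\qquad R_1(N)=p^{\max\{0,(a-1)/2\}+o(1)}.$$

For the two noise levels simulated by Baggio and Muzy, the exponents are as follows.

| $\eta^2$ | $\theta_-$ | $\theta_+$ |
|---|---|---|
| 1 | 0.760 | 1.141 |
| 10 | 0.282 | 1.692 |

### 3.3 Probability forecasts trained by likelihood

Distributional models are usually fitted by likelihood, and one fit serves all thresholds. The next result says how good the fit must be before its tail can be trusted. It does not require $G$ to be known.

Fix $s$, $\sigma$ and $\Gamma\ge2$. Call a law of $(X,Y)$ *admissible* if it has the form (1) for some signal with

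$$\mathbb E\left[\frac{e^{\mu^2/(2s^2)}}{1+\mu^2/s^2}\right]\le\Gamma.\tag{5}$$

The signal $\mathcal N(0,s^2)$ qualifies. So does a Gaussian mixture density network whose component variances are at least $\sigma^2$, provided its implied signal satisfies (5).

For a true law $P$ and a fitted law $\widehat P$ with the same law of $X$, let $\Delta=\mathbb E\,\mathrm{KL}(P_{Y|X}\|\widehat P_{Y|X})$ be the excess logarithmic score.

**Theorem 3.** *Let $Q=\sqrt{s^2+\sigma^2}\,\bar\Phi^{-1}(p)$, where $p$ is now a nominal level, and fix $a>0$. Over all such admissible pairs with $\Delta\le p^a$,*

$$\sup\ \mathbb E\big|\widehat P(Y>Q\mid X)-P(Y>Q\mid X)\big|=p^{1+\zeta(a)+o(1)} .$$

*The supremum is $o(p)$ if $a>\theta_-$, and is at least a constant times $p$ if $a<\theta_-$.*

The theorem compares two laws, so it applies to any training algorithm and to dependent training data.

### 3.4 Interpretation of the results

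The proof of Theorem 2 shows that a record has a sharp horizon in the signal, at

$$\mu/s=\sqrt{2(\tanh\tau/\tau)\ln(N/D)}.$$

Below this level, the association between predictors and signal can be recovered at any fixed resolution. Above it, a strong association can be hidden by small oscillations elsewhere. The profile $\Psi$ is asymptotically the fraction of exceedances whose signal lies above the horizon. These exceedances owe part of their size to noise, so their signal is less extreme than the event itself. This is why $\theta_-<1$.

Part (b) confines the gain in exponent to the window $\theta_-<a<\theta_+$. The largest contrast occurs for $\theta_-<a<1$, where $R_2\to0$ while $R_1$ stays bounded away from zero. For fixed $D$, the expected number of exceedances then tends to zero. An analysis that lets $N\to\infty$ first misses this window.

The upper bounds also apply to the location model with an arbitrary unknown regression function. The lower bounds concern the larger class $\mathcal P$, so they do not conflict with the larger gains available to a correct parametric model.

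## 4 Application to wind-like and rainfall-like tails

### 4.1 Light tails

Suppose that $G$ has a log-concave density $e^{-V}$, that $V$ is finite and differentiable near $+\infty$, and that $V'(m)\to\infty$. For large $Q$, define $m_*$ and $\lambda$ by

$$m_*+\sigma^2V'(m_*)=Q,\qquad \lambda=\frac{Q-m_*}{\sigma}=\sigma V'(m_*).$$

The most likely way of reaching $Q$ combines the signal $m_*$ with $\lambda$ standard deviations of noise. Both quantities tend to infinity.

**Theorem 4.** *In model (1), for every such $G$,*

$$\frac16\le\liminf\frac{\ln(N_1/N_2)}{\lambda^2}\le\limsup\frac{\ln(N_1/N_2)}{\lambda^2}\le\frac12 .$$

*If also $V$ is twice differentiable near $+\infty$ and $V''(m)\to0$, the limit exists and equals $1/6$.*

For a Gaussian signal, Eq. (4) gives the limit

$$c(\eta)=\frac{(1-\theta_-)(1+\eta^2)}{2\eta^2}.\tag{6}$$

This tends to $1/6$ as $\eta\to0$ and to $1/2$ as $\eta\to\infty$. Neither constant can therefore be improved.

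Consider a Weibull signal of unit scale and shape $\alpha$, a usual family for wind. For $1<\alpha<2$, the theorem gives

$$\ln(N_1/N_2)\sim\frac{\sigma^2\alpha^2}{6}\,\big[\ln(1/p)\big]^{2-2/\alpha}.$$

For $\alpha\ge2$ one has $\lambda^2\asymp\ln(1/p)$, and the saving is at least a power of $1/p$.

### 4.2 Exponential-type and heavier tails

Write $\bar G(m)=\Pr(\mu>m)$.

**Theorem 5.** *In model (1), suppose that $\bar G(m-\sigma)\le B_0\bar G(m)$ for some $B_0$ and all $m$. Then, for large $Q$ and all $N$,*

$$R_2(N)\asymp R_1(N)\asymp\min\{1,\sqrt{D/(Np)}\}.$$

The condition holds for gamma, lognormal, inverse-Gaussian and Pareto signals, and for Weibull signals of shape at most one. An atom at zero is allowed.

### 4.3 Discussion

#### 4.3.1 Wind compared with rainfall

Theorems 4 and 5 give different readings of a growing advantage for distributional training. With a light-tailed signal, the advantage can be guaranteed whatever the predictors do. With a rainfall-like signal, no procedure gains more than a constant factor uniformly over $\mathcal P$. Unbounded savings must then rest on structure in the way the predictors act. Such structure may well be present, but it is an additional hypothesis.

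#### 4.3.2 Role of the Gaussian component

The power of $p$ in Eq. (4) relies on the noise being exactly Gaussian. Model (1) implies that the conditional density $f(y\mid x)$ is positive and that

$$y\mapsto\ln f(y\mid x)+y^2/(2\sigma^2)\quad\text{is convex.}\tag{7}$$

One may ask what survives if only this curvature bound is retained.

**Proposition 6.** *Replace $\mathcal P$ by all laws with $Y\sim\mathcal N(0,s^2+\sigma^2)$ that satisfy (7), and fix $\epsilon<1/4$. Then*

$$\ln(N_1/N_2)\asymp\sqrt{\ln(1/p)}.$$

*This order is attained by training a classifier at a threshold lowered by a fixed amount.*

The saving then exceeds every power of $\ln(1/p)$, but no power of $1/p$.

## 5 Conclusions

Thresholding can have an unbounded cost even when nothing is assumed about the predictors. Under Gaussian noise, this cost is governed by the tail of the signal. It is exponential in $\lambda^2$ for the log-concave signals of Theorem 4 and bounded for those of Theorem 5. For a Gaussian signal, the exponent of the record length falls from $1$ to exactly $\tau/\sinh\tau$.

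Apart from Theorem 1, the results are asymptotic, and we have not tested them on observations. Additive Gaussian noise is an idealization for nonnegative variables. We make no claim about the computational cost of (2). Minimax rates for dependent records remain open, as does the exact constant for general signals whose curvature $V''$ does not vanish.

## Appendix A: Regret bounds in terms of the label

For functions $w$ of $O$ and $g$ of $\mu$, write

$$w^\flat=\mathbb E[w(O)\mid\mu],\qquad g^\sharp=\mathbb E[g(\mu)\mid O],\qquad \gamma(g)=\mathbb E[g(\ell-1)].$$

Note that $|\mathbb Eg|\le\|g^\sharp\|\le\|g\|$. Since $X$ and $Y$ are independent given $\mu$,

$$(1-p)\,\mathrm{PSS}(A)=S(A):=\mathbb E[\mathbf 1_A(X)(\ell(\mu)-1)].$$

**Lemma A1.** *The regret of $\widehat A_w$, multiplied by $1-p$, is at most $\mathbb E|w^\flat-\ell|+C\sqrt{D/N}\,\|w-1\|$.*

*Proof.* Let $S_w(A)=\mathbb E[\mathbf 1_A(X)(w(O)-1)]$, and let $\widehat S_w$ be its empirical version. For any two sets $A$ and $A'$,

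$$S(A)-S(A')\le S_w(A)-S_w(A')+\mathbb E|w^\flat-\ell|.$$

For $A\in\mathcal A$ and $A'=\widehat A_w$, the difference on the right is at most $2\sup_{\mathcal A}|\widehat S_w-S_w|$. The maximal inequality for VC classes with a square-integrable envelope gives

$$\mathbb E\sup_{\mathcal A}|\widehat S_w-S_w|\le C\sqrt{D/N}\,\|w-1\|$$

(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). ∎

**Lemma A2.** *Let $2\le J\le D$ be an integer. If $-1/(J-1)\le g\le1$ and $\gamma(g)\ge0$, then*

$$(1-p)R_k(N)\ge\gamma(g)\Big(1-\frac1J-2J\sqrt{N/D}\,\|g^\sharp\|\Big).$$

*Proof.* We follow Assouad's method. Choose shattered points $x_{b,j}$ with $b\le B=\lfloor D/J\rfloor$ and $j\le J$. For $\xi\in\{1,\dots,J\}^B$, define a law in $\mathcal P$ by

$$P_\xi(X=x_{b,j}\mid\mu)=\frac1B\Big[\frac1J+g(\mu)\Big(\mathbf 1\{j=\xi_b\}-\frac1J\Big)\Big].$$

Put $u_b(A,j)=\mathbf 1_A(x_{b,j})-J^{-1}\sum_i\mathbf 1_A(x_{b,i})$. Then

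$$S(A)=\frac{\gamma(g)}B\sum_bu_b(A,\xi_b).$$

By shattering, some $A\in\mathcal A$ has $S(A)=\gamma(g)(1-1/J)$.

Let $P_{\xi,b}$ be obtained by deleting the term in $g$ from block $b$. This law does not depend on $\xi_b$, and $\sum_ju_b(A,j)=0$. For uniformly random $\xi$, the mean of $u_b(\widehat A,\xi_b)$ under $P_{\xi,b}$ is therefore zero.

For one observation $(X,O)$,

$$\chi^2(P_\xi\|P_{\xi,b})=(J-1)\|g^\sharp\|^2/B.$$

Now use $|u_b|\le1$, Pinsker's inequality, $\mathrm{KL}\le\chi^2$ and $B\ge D/(2J)$. The mean of $u_b(\widehat A,\xi_b)$ under $P_\xi$ is at most

$$\sqrt{2N(J-1)/B}\,\|g^\sharp\|\le2J\sqrt{N/D}\,\|g^\sharp\|.$$

Averaging over $b$ proves the lemma. ∎

Taking $J=2$ shows that, for a fixed $\gamma_0>2\epsilon$,

$$|g|\le1,\quad \gamma(g)\ge\gamma_0\quad\Longrightarrow\quad N_k\ge cD/\|g^\sharp\|^2.\tag{A1}$$

**Proof of Theorem 1.** The upper bound is Lemma A1. Writing $v=w-1$, we have

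$$\omega_k(\delta)=\inf_{v\in L^2}\ \sup_{|g|\le1}\big\{\gamma(g)-\mathbb E[g^\sharp v]+\delta\|v\|\big\}.$$

The expression in braces is convex and continuous in $v$. It is affine and weak-* continuous in $g$, and the unit ball of $L^\infty(G)$ is weak-* compact. Sion's (1958) minimax theorem allows us to exchange the infimum and supremum, which gives

$$\omega_k(\delta)=\max\{\gamma(g):|g|\le1,\ \|g^\sharp\|\le\delta\}.\tag{A2}$$

Take a maximizer $g$ for $\delta=\sqrt{D/N}$, and apply Lemma A2 to $g/16$ with $J=2$. ∎

**Proof of Corollary 1.** The label $I/p$ has no bias, which gives the upper bounds.

For the lower bounds, fix $m$. Then

$$\Pr(\mu\le m\mid I=1)\le\frac{\bar\Phi((Q-m)/\sigma)}{\bar G(m+1)\,\bar\Phi((Q-m-1)/\sigma)}\to0.$$

Letting $m$ grow slowly gives sets $T_Q$ with

$$G(T_Q)\to0,\qquad \Pr(\mu\in T_Q\mid I=1)\to1.\tag{A3}$$

The function $g=\mathbf 1_{T_Q}-G(T_Q)$ has $\gamma(g)\to1$. For $O=I$, it satisfies $\|g^\sharp\|^2=p\gamma(g)^2/(1-p)\le2p$. Use $g$ in (A1), and its multiples in (A2). ∎

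## Appendix B: Analysis of the Gaussian signal

### B1 Singular functions

We work with $Z=\mu/s$ and $W=Y/\sqrt{s^2+\sigma^2}$, and put $r=1/\cosh\tau$. Given $W=y$, the variable $Z$ has the density $n_y$ of $\mathcal N(\sqrt r\,y,1-r)$. Given $I=1$, it has density

$$f=\phi\,\ell=p^{-1}\int_q^\infty n_y\,\phi(y)\,dy.$$

The Hermite functions $h_j$ form an orthonormal basis of $L^2(\mathbb R)$. We use the classical facts

$$|h_j|\le1,\qquad h_j''=(x^2-2j-1)h_j,\qquad xh_j=\sqrt{\tfrac{j+1}2}\,h_{j+1}+\sqrt{\tfrac j2}\,h_{j-1},$$

and Mehler's formula, valid for $u>0$:

$$\sum_{j\ge0}e^{-uj}h_j(x)h_j(y)=C_u\exp\Big(-\frac{(x^2+y^2)\cosh u-2xy}{2\sinh u}\Big).$$

Set $v=\tanh\tau$ and $\tilde v=2\tanh(\tau/2)$, and define

$$\psi_j(z)=v^{-1/4}h_j(z/\sqrt v),\qquad \tilde\psi_j(y)=\tilde v^{-1/4}h_j(y/\sqrt{\tilde v}).$$

The recurrence and the uniform bound give

$$\sup_z(1+z^2)|\psi_j(z)|+\|\psi_j\|_1\le C(j+1).\tag{B1}$$

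We have

$$v\tanh\frac\tau2=1-r,\qquad \tanh^2\frac\tau2=\frac{1-r}{1+r},\qquad \sinh^2\frac\tau2=\frac{1-r}{2r}.$$

Comparing the coefficients of $y^2$, $z^2$ and $yz$ in Mehler's formula with $u=\tau/2$ therefore yields

$$\sqrt{\phi(y)}\,n_y(z)=c_0\sum_{j\ge0}e^{-\tau j/2}\tilde\psi_j(y)\psi_j(z),\tag{B2}$$

where $c_0>0$ depends only on $\eta$.

For $g\in L^2(\mathbb R)$, write $g_j=\langle g,\psi_j\rangle$ and $\Pi_Kg=\sum_{j\le K}g_j\psi_j$. Define the label

$$w_{g,K}(y)=\frac1{c_0\sqrt{\phi(y)}}\sum_{j\le K}e^{\tau j/2}g_j\tilde\psi_j(y).$$

It is bounded because $\tilde v<2$. Equation (B2) gives

$$\|g^\sharp\|^2=c_0^2\sum_je^{-\tau j}g_j^2,\qquad \phi\,w_{g,K}^\flat=\Pi_Kg,\qquad \|w_{g,K}\|^2=c_0^{-2}\sum_{j\le K}e^{\tau j}g_j^2.\tag{B3}$$

In particular, the bias of this label in Lemma A1 is $\|f-\Pi_Kg\|_1$.

### B2 Localization

**Lemma B1.** *Fix a smooth compactly supported function $\chi$, and put $\chi_b=\chi(\cdot-b)$. Let $K$ be the largest integer with $v(2K+1)\le b^2$. As $b\to\infty$:*

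*(i) if $\operatorname{supp}\chi\subset(-\infty,0)$, then $\|\chi_b-\Pi_K\chi_b\|_1\to0$;*

*(ii) if $\operatorname{supp}\chi\subset(0,\infty)$, then $\|\Pi_K\chi_b\|_\infty\to0$.*

*Proof.* We have $\psi_j''=U_j\psi_j$, where $U_j(z)=v^{-2}(z^2-v(2j+1))$. Consider $j>K$ in case (i) and $j\le K$ in case (ii).

On the support of $\chi_b$, the terms $z^2-b^2$ and $b^2-v(2j+1)$ do not have opposite signs. Hence $|U_j|\ge c\,d_j$ there, with $d_j=b+|j-K|$. Also $|U_j'|\le Cd_j$, and $U_j''$ is constant. Every derivative of $1/U_j$ is therefore $O(1/d_j)$ on that support.

For smooth $F$ supported there, integration by parts gives

$$\langle F,\psi_j\rangle=\langle(F/U_j)'',\psi_j\rangle.$$

Four iterations yield $|\langle\chi_b,\psi_j\rangle|\le Cd_j^{-4}$. Since $j+1\le Cd_j^2$, Eq. (B1) bounds either norm by $C\sum_jd_j^{-2}=O(1/b)$. ∎

### B3 The transition profile

Put $n=N/D$ and $z_n=\sqrt{2v\ln n/\tau}$. Since $v/(\tau r)=1/\theta_-$ and $r/(1-r)=\eta^{-2}$, we have

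$$\Psi=\bar\Phi(x_n),\qquad x_n=\frac{z_n-\sqrt r\,q}{\sqrt{1-r}}.$$

By monotonicity in $N$ and the bounds $0\le R_2\le1$, it suffices to treat sequences along which $x_n$ has a finite limit $x$.

Let $b=z_n\pm z_n^{-1/2}$. Given $I=1$, the overshoot $W-q$ tends to zero in probability. Thus $f(b+\cdot)$ converges in $L^1$ to a Gaussian density $f_\infty$ with mass $\bar\Phi(x)$ on $(0,\infty)$. Fix $\epsilon'>0$.

*Upper bound.* Take $b=z_n-z_n^{-1/2}$, so that $e^{\tau K}=o(n)$. Choose $\chi$ as in Lemma B1(i) with $\|f_\infty-\chi\|_1\le\bar\Phi(x)+\epsilon'$. By (B3), the label $w_{\chi_b,K}$ has squared norm $o(n)$. Its bias is at most $\bar\Phi(x)+\epsilon'+o(1)$. Lemma A1 gives the upper bound.

*Lower bound.* Take $b=z_n+z_n^{-1/2}$, so that $e^{-\tau K}=o(1/n)$. Choose $\chi$ as in Lemma B1(ii), with

$$0\le\chi\le1-\epsilon',\qquad \int\chi f_\infty\ge\bar\Phi(x)-2\epsilon'.$$

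Put $g=\chi_b-\Pi_K\chi_b$. Then $-o(1)\le g\le1$ and, by (B3), $\|g^\sharp\|^2=o(1/n)$. Moreover, $\gamma(g)\to\int\chi f_\infty$. Apply Lemma A2 with $J=\min(D,J_0)$, and then let $J_0\to\infty$ and $\epsilon'\to0$. This proves Theorem 2(a). ∎

Taking $x$ sufficiently negative, we also obtain a fact needed later. For every $\epsilon'>0$ and all small $p$, there is a function $g$ with

$$|g|\le1,\qquad \mathbb E[g\ell]\ge1-\epsilon',\qquad \|g^\sharp\|^2\le p^{\theta_-+o(1)}.\tag{B4}$$

### B4 The learning curve

Put $L=\ln(1/p)$ and $M(u)=\sum_je^{uj}f_j^2$ for $u<\tau$. By (B2),

$$M(u)=\frac{c_0^2}{p^2}\int_q^\infty\!\!\int_q^\infty\sqrt{\phi(y)\phi(y')}\,\sum_je^{-(\tau-u)j}\tilde\psi_j(y)\tilde\psi_j(y')\,dy\,dy'.$$

By Mehler's formula, the integrand is a constant times $e^{-H(y,y')}$, where $H$ is a positive definite quadratic form symmetric in $y$ and $y'$. Convexity and symmetry place its minimum over the quadrant at $(q,q)$, where

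$$H(q,q)=\frac{q^2}2\Big[1+\frac{\tanh((\tau-u)/2)}{\tanh(\tau/2)}\Big].$$

Since $q^2/2\sim L$, Laplace's method gives

$$L^{-1}\ln M(u)\to\Lambda(u).\tag{B5}$$

*Upper bound.* Take $K=\lfloor aL/\tau\rfloor$ and $u\in(0,\tau)$. Then

$$\sum_{j>K}(j+1)|f_j|\le C_u(K+1)\big(e^{-uK}M(u)\big)^{1/2},\qquad p^a\sum_{j\le K}e^{\tau j}f_j^2\le e^{-uK}M(u).$$

Using (B5) and optimizing over $u$, we get

$$\sum_{j>K}(j+1)|f_j|+\Big(p^a\sum_{j\le K}e^{\tau j}f_j^2\Big)^{1/2}\le p^{\zeta(a)+o(1)}.\tag{B6}$$

Use the label $w_{f,K}$ in (3), together with (B1), (B3) and $2\zeta(a)\le a$. This gives $\omega_2(p^{a/2})\le p^{\zeta(a)+o(1)}$.

*Lower bound.* First let $\theta_-<a<\theta_+$, and choose $u\in(0,\tau)$ with $\tau\Lambda'(u)=a$. Give the integer $j$ the probability $e^{uj}f_j^2/M(u)$. By (B5) at points near $u$ and Chernoff's bound, $j/L\to a/\tau$ in probability. Some index $j=(a/\tau+o(1))L$ therefore has probability at least $c/L$, so that

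$$|f_j|\ge p^{\zeta(a)+o(1)}.$$

Take $g=\operatorname{sign}(f_j)\,v^{1/4}\psi_j$. Then $|g|\le1$ and $\|g^\sharp\|=p^{a/2+o(1)}$. Since $2\zeta(a)<a$,

$$\gamma(g)\ge v^{1/4}|f_j|-\|g^\sharp\|\ge p^{\zeta(a)+o(1)}.$$

By (A2), $\omega_2$ is nondecreasing and satisfies $\omega_2(c\delta)\ge c\,\omega_2(\delta)$ for $0<c\le1$. These two properties absorb the factors $p^{o(1)}$. They also extend the lower bound to $a\le\theta_-$ and $a\ge\theta_+$, by continuity of $\zeta$ at the endpoints. Thus, for all $a>0$,

$$\omega_2(p^{a/2+o(1)})=p^{\zeta(a)+o(1)}.\tag{B7}$$

Theorem 1 and Corollary 1 now give Theorem 2(b). ∎

## Appendix C: From the likelihood to exceedance probabilities

We prove Theorem 3. Keep the functions $f$, $\ell$ and $w=w_{f,K}$ of Appendix B4. The function $w^\flat$ depends only on the law of $W$ given $Z$, which is the same for all admissible laws.

For an admissible law, (5) and (B1) give

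$$\mathbb E|w^\flat-\ell|\le C\Gamma\sup_z(1+z^2)|f-\Pi_Kf|(z)\le C\Gamma\sum_{j>K}(j+1)|f_j|.$$

The density of $W$ is

$$\phi(y)\,\mathbb E\frac{n_y(Z)}{\phi(Z)}\le C\Gamma\phi(y)\sup_z(1+z^2)n_y(z)\le C\Gamma(1+y^2)\phi(y).$$

The Hermite recurrence therefore gives

$$\mathbb Ew^2\le C\Gamma(K+1)\sum_{j\le K}e^{\tau j}f_j^2.$$

Let $\varsigma(X)$ be the sign of $\widehat P(Y>Q\mid X)-P(Y>Q\mid X)$. The error in the theorem, divided by $p$, equals

$$(\widehat{\mathbb E}-\mathbb E)[\varsigma(X)\ell(Z)].$$

Replacing $\ell(Z)$ by $w(W)$ costs at most the sum of the two biases. The squared Hellinger distance between the two laws of $(X,Y)$ is at most $\Delta$. The Cauchy–Schwarz inequality then gives

$$\big|(\widehat{\mathbb E}-\mathbb E)[\varsigma(X)w(W)]\big|\le\big(2\Delta(\mathbb Ew^2+\widehat{\mathbb E}w^2)\big)^{1/2}.$$

Equation (B6) proves the upper bound.

For the lower bound, take a Gaussian signal and a function $g$ with $|g|\le1$. Put $\tilde g=(g-\mathbb Eg)/2$. Let $X$ take two values, denoted by $\pm$, with

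$$P(X=\pm\mid\mu)=(1\pm\tilde g)/2.$$

Under $\widehat P$, let $X$ be uniform and independent of $\mu$. Then $\Delta\le\chi^2(P\|\widehat P)\le\|g^\sharp\|^2$, where the divergence is between the laws of $(X,Y)$. The error equals $p|\gamma(g)|/2$.

Choosing $g$ by (A2) and (B7) gives the matching exponent. For $a<\theta_-$, choosing $g$ by (B4) gives an error of order $p$. ∎

## Appendix D: Analysis of log-concave signals

We prove Theorem 4. Rescale so that $\sigma=1$, and put

$$V_*=V(m_*),\qquad \bar p=\lambda^{-1}e^{-V_*-\lambda^2/2}.$$

By convexity, the density of $\mu$ at $m_*+x$ is at most $e^{-V_*-\lambda x}$. Convolving with $\phi$, we see that the density of $Y$ at $Q+x$ is at most $\lambda\bar p\,e^{-\lambda x}$. Hence $p\le\bar p$.

On $[m_*-1/\lambda,m_*]$ we have $V\le V_*$, so $p\ge\lambda^{-1}e^{-V_*}\bar\Phi(\lambda+1/\lambda)$. Altogether,

$$c\,\bar p/\lambda\le p\le\bar p.\tag{D1}$$

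By Corollary 1, it remains to compare $N_2$ with $D/p$.

### D1 A label that saves $e^{\lambda^2/6}$

Write the label as $w(Q+x)=p^{-1}e^{\lambda x}\beta(x)$. The binary label corresponds to $\beta_0(x)=e^{-\lambda x}\mathbf 1\{x>0\}$. Completing the square gives

$$w^\flat(m_*+x)=p^{-1}e^{\lambda x-\lambda^2/2}(\beta*\phi)(x).\tag{D2}$$

The two density bounds and (D1) therefore yield

$$\mathbb E|w^\flat-\ell|\le C\lambda^2\|(\beta-\beta_0)*\phi\|_1,\qquad \|w\|^2\le\frac{C\lambda^2}p\int\beta^2e^{\lambda x}dx.\tag{D3}$$

Use the Fourier transform $\hat u(z)=\int u(x)e^{-izx}dx$, and define the real function $u_0$ by

$$\hat u_0(\xi)=\exp\Big(-\frac{\xi^2}2-\frac{i\xi^3}{3\lambda}\Big).$$

For $\lambda\ge1$, these functions form a bounded set in the Schwartz space. Put $u(x)=u_0(x)\chi(x/\sqrt\lambda)$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to one near zero. Every Schwartz seminorm of $u-u_0$ is then $O(\lambda^{-j})$ for every $j$.

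Define $\beta$ by prescribing the Fourier transform of $\beta(x)e^{\lambda x/2}$, namely

$$\hat\beta(z)=\frac{\hat u(z)}{\lambda+iz}\exp\Big(\frac{z^2}2+\frac{iz^3}{3\lambda}\Big),\qquad z=\xi+\frac{i\lambda}2.\tag{D4}$$

The function $\beta$ is real, since $\hat\beta(-\bar z)=\overline{\hat\beta(z)}$.

The cubic term is chosen so that the exponential in (D4) has constant modulus on this line. Indeed, the real part of its exponent is

$$\Big(\frac{\xi^2}2-\frac{\lambda^2}8\Big)+\Big(-\frac{\xi^2}2+\frac{\lambda^2}{24}\Big)=-\frac{\lambda^2}{12}.$$

The support of $u$ gives $|\hat u(z)|\le Ce^{\lambda^{3/2}/2}$ on the same line. By Plancherel's theorem,

$$\int\beta^2e^{\lambda x}dx\le Ce^{-\lambda^2/6+\lambda^{3/2}}.$$

On that line, $\beta*\phi$ has transform $\hat u(z)e^{iz^3/(3\lambda)}/(\lambda+iz)$. This function is holomorphic on the strip $0\le\operatorname{Im}z\le\lambda/2$. It decays rapidly there, uniformly in $\operatorname{Im}z$, because $u$ is smooth and compactly supported and the exponential is bounded. We may thus move the inversion contour to the real axis.

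It follows that $(\beta-\beta_0)*\phi$ is the inverse Fourier transform of

$$F(\xi)=\frac{(\hat u-\hat u_0)(\xi)}{\lambda+i\xi}\,e^{i\xi^3/(3\lambda)}.$$

Its $L^1$ norm is at most $C(\|F\|_2+\|F'\|_2)$, which is $O(\lambda^{-j})$ for every $j$.

By (D3), the bias tends to zero, and

$$\|w\|^2\le p^{-1}e^{-(1/6+o(1))\lambda^2}.$$

Since $\mathbb Ew\to1$, we also have $\|w-1\|\le C\|w\|$. Lemma A1 gives

$$N_2\le(D/p)\,e^{-(1/6+o(1))\lambda^2}.$$

### D2 No procedure saves more than $e^{\lambda^2/2}$

For $x\le0$, we have $(\beta_0*\phi)(x)\le\phi(x)/\lambda$. Equations (D1) and (D2) therefore give

$$\Pr(\mu\le m_*-\sqrt\lambda\mid I=1)\le(\bar p/p)\,\bar\Phi(\sqrt\lambda)\to0.$$

Let $g$ be the indicator of $T_Q\cap(m_*-\sqrt\lambda,\infty)$, with $T_Q$ as in (A3). Then $\gamma(g)\to1$, and

$$\|g^\sharp\|^2\le\bar G(m_*-\sqrt\lambda)\le\bar p\,e^{\lambda^2/2+\lambda^{3/2}}.$$

By (A1) and (D1), $N_2\ge(D/p)\,e^{-(1/2+o(1))\lambda^2}$.

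### D3 Optimality of $1/6$ when $V''\to0$

In this case $\lambda=o(m_*)$. Fix a small $\kappa>0$. For large $Q$, we have $V''\le\kappa$ on $T=(m_*/2,\infty)$. Taylor's formula gives $G\ge M_0G_0$ on $T$, where

$$G_0=\mathcal N(m_*-\lambda/\kappa,\,1/\kappa),\qquad M_0=\sqrt{2\pi/\kappa}\;e^{-V_*+\lambda^2/(2\kappa)}.$$

We mark quantities in the model with signal law $G_0$ by a subscript $0$. Up to translation, this is the Gaussian model with $\eta^2=\kappa$, and

$$p_0=\bar\Phi\big(\lambda\sqrt{1+1/\kappa}\big),\qquad M_0p_0\sim\bar p/\sqrt{1+\kappa}.$$

Since $\lambda=o(m_*)$, the mass $G_0(T^c)$ is smaller than every fixed power of $p_0$.

Take $g_0$ from (B4), and put

$$g=g_0\,\mathbf 1_T\,M_0\,\frac{dG_0}{dG}.$$

Then $|g|\le1$. Using $p\le\bar p$, we get

$$\mathbb E[g\ell]\ge\frac{M_0}p\big(p_0(1-\epsilon')-G_0(T^c)\big)\ge\frac{1-\epsilon'}{\sqrt{1+\kappa}}-o(1).$$

Let $b(Y)=\mathbb E_0[g_0\mid Y,\mu\in T]$. Conditioning on $\{\mu\in T\}$ changes the conditional mean by at most

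$$|b(Y)-g_0^\sharp|\le2\Pr\nolimits_0(\mu\notin T\mid Y).$$

Since $G*\phi\ge M_0(\mathbf 1_TG_0)*\phi$, we obtain

$$\|g^\sharp\|^2=\int\frac{((gG)*\phi)^2}{G*\phi}\le M_0\,\mathbb E_0[\mathbf 1_T(\mu)\,b(Y)^2]\le M_0\big(2\|g_0^\sharp\|_0^2+8G_0(T^c)\big).$$

By (B4), the right-hand side is at most

$$M_0p_0^{\theta_-+o(1)}=\bar p\,e^{(c(\sqrt\kappa)+o(1))\lambda^2},$$

with $c$ as in (6). For small $\kappa$ we have $c(\sqrt\kappa)<1/2$, so this bound tends to zero and $\mathbb Eg\to0$. For small $\kappa$ and $\epsilon'$, the quantity $\gamma(g)$ thus stays above a constant larger than $2\epsilon$. By (A1) and (D1),

$$N_2\ge(D/p)\,e^{-(c(\sqrt\kappa)+o(1))\lambda^2}.$$

Finally, as $\kappa\to0$, we have $\tau^2\sim2\kappa$ and $1-\theta_-\sim\kappa/3$. Hence $c(\sqrt\kappa)\to1/6$. ∎

## Appendix E: Heavier tails and the curvature bound

**Proof of Theorem 5.** Iterating the assumption gives

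$$p=\mathbb E\,\bar G(Q-\nu)\le\bar G(Q)\,\mathbb E B_0^{1+|\nu|/\sigma}\le C\bar G(Q).$$

Also $p\ge\bar G(Q)/2$. For $g=\mathbf 1\{\mu>Q\}$, it follows that

$$\gamma(g)\ge\frac{\bar G(Q)}{2p}-2p\ge c,\qquad \|g^\sharp\|^2\le2p.$$

Using multiples of $g$ in (A2), we get $\omega_2(\delta)\ge c\min\{1,\delta/\sqrt p\}$. Theorem 1, Corollary 1 and the inequality $R_2\le R_1$ complete the proof. ∎

**Proof of Proposition 6.** We still have $N_1\asymp D/p$. Indeed, the new class contains the Gaussian model, and the upper bound for the label $I/p$ holds under any law.

We work with the standardized response $W$. For a set $A$ of positive probability, put $P_A(y)=\Pr(X\in A\mid W=y)$. Mixtures of log-convex functions are log-convex. By (7), the function

$$y\mapsto P_A(y)\,e^{(y-y_0)^2/(2\eta^2)}$$

is therefore convex for each $y_0$. It is nonnegative at $y_0$ and at most $\sqrt e$ at $y_0\pm\eta$. Hence the one-sided derivatives of $P_A$ are bounded by $2/\eta$ in absolute value, and $P_A$ is $(2/\eta)$-Lipschitz.

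Take

$$w=\frac{\mathbf 1\{W>q-d\}}{\bar\Phi(q-d)},\qquad d=\frac{\epsilon\eta}8.$$

The mean overshoots above $q$ and $q-d$ tend to zero. Thus $|S_w(A)-S(A)|\le\epsilon/4+o(1)$, uniformly in $A$. The argument of Lemma A1 gives

$$N_2\le CD/\bar\Phi(q-d)=(D/p)\,e^{-(d+o(1))q}.$$

For the converse, apply Lemma A2 with $J=2$, using $W$ itself as the latent variable. Take

$$g(y)=\tfrac12\chi\big((y-q)/d'\big),$$

where $\chi$ increases smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[0,\infty)$. The conditional densities in that construction are proportional to $\phi(1\pm g)$. They satisfy (7) once $d'$ is a sufficiently large multiple of $\eta$, because then $(\ln(1\pm g))''\ge-\eta^{-2}$.

Here $\gamma(g)\to1/2>2\epsilon$ and $\|g\|^2\le\bar\Phi(q-d')$. By (A1),

$$N_2\ge(D/p)\,e^{-(d'+o(1))q}.$$

Since $q\sim\sqrt{2\ln(1/p)}$, the proposition follows. ∎
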